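# The Exact Ordering of Monte Carlo Rényi Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Turner proved that the expected Monte Carlo approximation of the variational Rényi bound is monotone in the order $\alpha$ and, separately, in the number of samples $K$. We determine all model-independent comparisons that hold when both parameters change. For importance weights that vary by at most a given factor, one bound lies below another for every model if and only if two explicit scalar inequalities hold. For arbitrary weights, $\alpha<1$ and $K\ge2$, the ordering is the coordinatewise order on $K$ and $(1-\alpha)/c_K$, where $c_K=K\log\frac{K}{K-1}$. In particular, the $K$-sample objective is an evidence lower bound for every model exactly when $\alpha\ge1-c_K$. This threshold is negative, and it gives a bound strictly tighter than the importance weighted bound from the same samples. We also obtain sharp conditions for sandwiching the evidence, and locate the order at which the approximation is unbiased for the log evidence.

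## 1 Introduction

Variational methods replace an intractable log evidence by a bound that can be estimated from samples. The variational Rényi (VR) bound of Li and Turner [1], approximated with $K$ Monte Carlo (MC) samples, gives a two-parameter family of such objectives. It contains the usual evidence lower bound at $\alpha=1$ and the importance weighted auto-encoder (IWAE) bound [2] at $\alpha=0$. The main theorem on this family [1, Theorem 2] gives monotonicity in each parameter and convergence as $K\to\infty$. Li and Turner also observed that a negative $\alpha$ can offset the downward MC bias. How negative it may be before the objective exceeds the evidence depends, in their result, on the unknown model.

Later theory has developed in three directions. First, the bias has been expanded in $1/K$, for IWAE [3, 4, 5] and for fixed $\alpha\in[0,1)$ [6], with related asymptotics for gradients and parameter estimates [7, 8]. Second, monotonicity in $K$ has been extended to exchangeable and unequally weighted samples [9], and refined to log-convexity or log-concavity for related functions of a sample mean [10]. These comparisons keep $\alpha$ fixed. Third, the exact bounds with $\alpha<0$ are known to lose their upper-bound guarantee under MC approximation [11, 12], and upper bounds have been built from other estimators [12, 13]. The closest work to ours is that of Daudel et al. [6], who treat the family as evidence lower bounds on the range $\alpha\in[0,1)$.

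We ask when one member of the family is guaranteed to lie below another, and give a complete answer. The contributions are as follows.

- We give necessary and sufficient conditions for comparing any two pairs $(\alpha,K)$ and $(\alpha',K')$, for weights of bounded spread (Theorem 1) and for arbitrary weights (Theorem 2). The monotonicity statements of [1] are the cases $\alpha=\alpha'$ and $K=K'$.
- We extend the range of guaranteed lower bounds from $\alpha\ge0$ to $\alpha\ge1-c_K$, and show that it extends no further. For bounded spread we find the exact ranges for both lower and upper bounds.
- We enclose the finite-$K$ objective between exact VR bounds of optimal orders. We also find the rate and constant with which the bias-cancelling order of [1, Corollary 1] tends to zero.

## 2 Background

This section fixes notation and states the results that we strengthen.

### 2.1 The variational Rényi bound

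Fix an observation $\boldsymbol x$, a joint density $p(\boldsymbol h,\boldsymbol x)$ and an approximation $q(\boldsymbol h|\boldsymbol x)$ with the same support as the posterior. The importance weight is
$$w=\frac{p(\boldsymbol h,\boldsymbol x)}{q(\boldsymbol h|\boldsymbol x)},\qquad \boldsymbol h\sim q.$$
We assume throughout that $\mathbb E w=p(\boldsymbol x)<\infty$ and $\mathbb E|\log w|<\infty$, and call such a pair $(p,q)$ a *model*. Every positive random variable with these two properties is the weight of a model: let $q$ be its law and put $p(h,\boldsymbol x)=h\,q(h)$. The weight is constant exactly when $q$ is the posterior. The *spread* of a model is $\operatorname{ess\,sup}w/\operatorname{ess\,inf}w\in[1,\infty]$.

The VR bound is
$$\mathcal L_\alpha=\frac1{1-\alpha}\log\mathbb E\,w^{1-\alpha}=\log p(\boldsymbol x)-\mathrm D_\alpha[q\|p],$$
where $\mathrm D_\alpha[q\|p]$ is the Rényi divergence from $q$ to the posterior. Thus $\mathcal L_0=\log p(\boldsymbol x)$. At $\alpha=1$ one sets $\mathcal L_1=\mathcal L_{\rm VI}=\mathbb E\log w$.

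### 2.2 Monte Carlo approximation

For independent copies $w_1,\dots,w_K$ of $w$, write
$$\mathcal L_{\alpha,K}=\mathbb E\Big[\frac1{1-\alpha}\log\frac1K\sum_{k=1}^Kw_k^{1-\alpha}\Big].$$
We put $\mathcal L_{1,K}=\mathcal L_{\rm VI}$ and $\mathcal L_{\alpha,\infty}=\mathcal L_\alpha$. The limit $\alpha\to-\infty$ is the VR-max objective $\mathbb E\log\max_kw_k$.

**Proposition 1** ([1, Theorem 2]). *For finite $K$, $\mathcal L_{\alpha,K}$ is continuous and non-increasing in $\alpha$. It is non-decreasing in $K$ when $\alpha\le1$ and non-increasing in $K$ when $\alpha\ge1$. If $\mathcal L_\alpha$ is finite, then $\mathcal L_{\alpha,K}\to\mathcal L_\alpha$ as $K\to\infty$.*

For non-constant $w$ and $2\le K<\infty$, monotonicity in $\alpha$ is strict, by the strict power mean inequality. So there is at most one *crossing point* $\alpha_K$ with $\mathcal L_{\alpha_K,K}=\log p(\boldsymbol x)$. Corollary 1 of [1] states that, where it exists, $\alpha_K$ is non-positive, is non-decreasing in $K$ and tends to zero.

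## 3 Comparing Monte Carlo Rényi bounds

For $\alpha<1$, raising $K$ increases the objective and raising $\alpha$ decreases it. Proposition 1 does not say which effect wins. This section determines the exact trade-off. All proofs are in the appendix.

### 3.1 Weights of bounded spread

Define the *outlier profile*
$$G_{\alpha,K}(t)=\frac K{1-\alpha}\log\Big(1+\frac{t^{1-\alpha}-1}K\Big),\qquad G_{\alpha,\infty}(t)=\frac{t^{1-\alpha}-1}{1-\alpha},$$
with $G_{1,K}(t)=\log t$. If $w=t$ with probability $\delta$ and $w=1$ otherwise, then
$$\mathcal L_{\alpha,K}=\delta\,G_{\alpha,K}(t)+O(\delta^2)\qquad(\delta\to0).\tag{1}$$
So $G_{\alpha,K}$ is the influence function [14] of the objective at a constant weight. Two of its values decide every comparison.

**Theorem 1.** *Let $\alpha,\alpha'\in\mathbb R$, $K,K'\in\{1,2,\dots,\infty\}$ and $1<R<\infty$. Then $\mathcal L_{\alpha,K}\le\mathcal L_{\alpha',K'}$ for every model of spread at most $R$ **if and only if***
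$$G_{\alpha,K}(t)\le G_{\alpha',K'}(t)\quad\text{for }t=1/R\text{ and }t=R.\tag{2}$$
*When $\alpha,\alpha'<1$ and $K,K'\ge2$, it suffices to check $t=1/R$ if $K\le K'$, and $t=R$ if $K\ge K'$.*

### 3.2 Arbitrary weights

For $2\le K<\infty$ let
$$c_K=K\log\frac K{K-1}=1+\frac1{2K}+\frac1{3K^2}+\cdots.$$
This sequence decreases strictly to $c_\infty=1$.

**Theorem 2.** *Let $K,K'\in\{2,3,\dots,\infty\}$ and $\alpha,\alpha'<1$. Then $\mathcal L_{\alpha,K}\le\mathcal L_{\alpha',K'}$ for every model **if and only if***
$$K\le K'\qquad\text{and}\qquad\frac{|1-\alpha|}{c_K}\le\frac{|1-\alpha'|}{c_{K'}}.\tag{3}$$
*For $\alpha,\alpha'>1$, condition (3) is equivalent to $\mathcal L_{\alpha,K}\ge\mathcal L_{\alpha',K'}$ for every model. In both cases, under (3) the inequality is **strict** when $K<K'$ and $w$ is non-constant.*

The remaining cases are immediate. The objective equals $\mathcal L_{\rm VI}$ when $K=1$ or $\alpha=1$. Otherwise, for non-constant $w$, it lies strictly above $\mathcal L_{\rm VI}$ if $\alpha<1$ and strictly below if $\alpha>1$.

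The proofs compare a sample of size $K+1$ with its subsamples of size $K$, a device taken from [2] and traced in [9] to [15]. The new ingredient is a sharp deterministic inequality that lets the order change at the same time (Proposition 2). For finite $K$ and $K'$, the sufficiency parts of both theorems therefore need only exchangeable samples.

## 4 Bounding the evidence with finitely many samples

We now take one side of the comparison to be an exact VR bound, most importantly $\mathcal L_{0,\infty}=\log p(\boldsymbol x)$. In this section $2\le K<\infty$.

### 4.1 The tightest lower bound in the family

**Corollary 1.** *The inequality $\mathcal L_{\alpha,K}\le\log p(\boldsymbol x)$ holds for every model if and only if*
$$\alpha\ \ge\ \alpha_K^\star:=1-K\log\frac K{K-1}.$$
*Write $\mathcal L^\star_K=\mathcal L_{\alpha^\star_K,K}$. For non-constant $w$,*
$$\mathcal L_{0,K}<\mathcal L^\star_K<\mathcal L^\star_{K+1}<\log p(\boldsymbol x),\qquad \mathcal L^\star_K\to\log p(\boldsymbol x).$$
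*If $\alpha_K$ exists, then so does $\alpha_{K+1}$, and $1<(1-\alpha_{K+1})/c_{K+1}<(1-\alpha_K)/c_K$. In particular $\alpha_K<-1/(2K)$.*

Thus $\mathcal L_K^\star$ is valid, monotone and consistent, like the IWAE bound, and it is tighter. It uses the same weights and has no parameter to tune.

The usual argument for a lower bound applies Jensen's inequality to an unbiased estimate of $p(\boldsymbol x)$. That argument cannot give Corollary 1, because a power mean of order $c_K>1$ overestimates $p(\boldsymbol x)$ on average.

### 4.2 Sandwiching the evidence

Li and Turner proposed enclosing the evidence between two exact VR bounds. The next result says when their MC approximations achieve this. For $0<t<1$, or for $t>1$ with $K\log t>t-1$, let $a_K(t)$ be the solution $\alpha$ of
$$G_{\alpha,K}(t)=t-1.$$
By Lemma 1 in the appendix, this solution exists, is unique and is negative.

**Corollary 2.** *Let $1<R<\infty$ and consider all models of spread at most $R$.*

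1. *$\mathcal L_{\alpha,K}\le\log p(\boldsymbol x)$ for all of them if and only if $\alpha\ge a_K(1/R)$.*
2. *$\mathcal L_{\alpha,K}\ge\log p(\boldsymbol x)$ for all of them if and only if $K\log R>R-1$ and $\alpha\le a_K(R)$.*
3. *VR-max is an upper bound for all of them if and only if $K\log R\ge R-1$.*

So if $w$ is non-constant and $K\log R>R-1$, the crossing point exists and lies in $[a_K(R),a_K(1/R)]$. Neither endpoint can be improved.

### 4.3 The effective order

Appendix D of [1] conjectures that MC approximation moves the effective value of $\alpha$ towards $1$. For the value of the objective, this shift can be bounded sharply. Fix $\alpha<1$. For $t\ne1$, let $\tilde\alpha(t)\in(\alpha,1)$ be the unique solution of $G_{\tilde\alpha,\infty}(t)=G_{\alpha,K}(t)$.

**Corollary 3.** *Every model of spread at most $R\in(1,\infty)$ satisfies*
$$\mathcal L_{\tilde\alpha(R)}\le\mathcal L_{\alpha,K}\le\mathcal L_{\tilde\alpha(1/R)}.$$
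*Every model satisfies $\mathcal L_{\alpha,K}\le\mathcal L_{1-(1-\alpha)/c_K}$. All three orders are optimal.*

For instance, the IWAE gap is always at least $\mathrm D_{1-1/c_K}[q\|p]$, with no assumption on the variance of the weights.

### 4.4 Large sample sizes

Put $u=w/p(\boldsymbol x)$. The $\chi^2$ and Kullback–Leibler divergences from the posterior to $q$ are $\chi^2=\operatorname{Var}u$ and $\mathrm{KL}=\mathbb E[u\log u]$.

**Theorem 3.** *Assume $0<\chi^2<\infty$. If $s_K\to s\in\mathbb R$, then*
$$K\big(\log p(\boldsymbol x)-\mathcal L_{-s_K/K,\,K}\big)\to\tfrac12\chi^2-s\,\mathrm{KL}.$$
*Consequently $\alpha_K$ exists for all large $K$, and*
$$K\alpha_K\to-\frac{\chi^2}{2\,\mathrm{KL}},\qquad K\big(\log p(\boldsymbol x)-\mathcal L_K^\star\big)\to\frac{\chi^2-\mathrm{KL}}2.$$

The case $s_K=0$ is the known IWAE rate, proved in [5] under a moment of order $2+\epsilon$ and an inverse moment condition. The expansion in [6] keeps $\alpha\in[0,1)$ fixed, whereas here the order varies with $K$ and may be negative.

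## 5 Examples

Table 1 lists the threshold of Corollary 1.

*Table 1: The smallest order that gives a lower bound for every model (rounded).*

| $K$ | 2 | 5 | 10 | 50 |
|---|---|---|---|---|
| $\alpha_K^\star$ | $-0.386$ | $-0.116$ | $-0.054$ | $-0.010$ |

If $w$ is uniform on $\{1,3\}$ and $K=2$, the IWAE gap is $0.072$ nats and the gap of $\mathcal L^\star_2$ is $0.048$ nats. For every model of spread at most $2$, Corollary 2 gives
$$\mathcal L_{-0.19,\,5}\le\log p(\boldsymbol x)\le\mathcal L_{-0.36,\,5}.$$

By Theorem 3, $\mathcal L_K^\star$ asymptotically removes a fraction $\mathrm{KL}/\chi^2$ of the IWAE gap. This fraction tends to $1/2$ as the spread tends to $1$, so for accurate $q$ the gain matches that of doubling $K$.

The gain never exceeds $(1-1/c_K)\log K$, because the $\ell_{c_K}$ norm of the weight vector is at most its $\ell_1$ norm. It therefore does not repair the high-dimensional weight collapse studied in [6].

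## 6 Conclusion

We have characterised all model-independent comparisons between two MC Rényi bounds, with and without a restriction on the spread of the weights. The characterisation identifies the tightest guaranteed lower bound in this family and shows exactly when finite samples sandwich the evidence. These results concern the value of the objective. The effect of $\alpha_K^\star$ on gradient noise and on training remains to be studied.

# Appendix

Section A proves the deterministic inequalities, and Section B derives the results of the main text. We use the exponent $\beta=1-\alpha$ and write
$$\ell(\beta,K)=\mathcal L_{1-\beta,K},\qquad g_{\beta,K}=G_{1-\beta,K},\qquad m_\beta(w_1,\dots,w_K)=\frac1\beta\log\frac1K\sum_kw_k^\beta,$$
where $m_0$ is the mean of the logarithms. By the power mean inequality, $\ell(\beta,K)$ is non-decreasing in $\beta$ for every $K\le\infty$.

For finite $K$ we have $g_{\beta,K}(t)=K\,m_\beta(t,1,\dots,1)$. This gives (1), since exactly one outlier occurs with probability $K\delta+O(\delta^2)$ and more than one with probability $O(\delta^2)$. For $K=\infty$, (1) follows by expanding the logarithm.

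When $\beta>0$ and $K\ge2$, the profile extends continuously to $t=0$, with
$$g_{\beta,K}(0)=-c_K/\beta.$$

## A Inequalities for power means

### A.1 Outlier profiles

**Lemma 1.** *Let $2\le K\le\infty$.*

*(a) Fix $t>0$ with $t\ne1$. Then $g_{\beta,K}(t)$ is continuous and strictly increasing in $\beta\in\mathbb R$. For $\beta>0$ it is strictly increasing in $K$. As $\beta$ runs over $(0,\infty)$, its range is $(\log t,0)$ if $t<1$ and $(\log t,K\log t)$ if $t>1$.*

*(b) Let $K<K'\le\infty$, $\beta>\beta'>0$ and $f=g_{\beta',K'}-g_{\beta,K}$. If $0\le s<t$, $s\ne1$, $t\ne1$ and $f(s)\ge0$, then $f(t)>0$.*

*Proof.* (a) For finite $K$, the power mean of $(t,1,\dots,1)$ increases continuously and strictly with its order. It is the geometric mean at order $0$ and tends to $\max(t,1)$ as the order tends to infinity. For $K=\infty$, use $g_{\beta,\infty}(t)=\int_1^ty^{\beta-1}dy$. Finally, $K\log(1+z/K)$ increases strictly to $z$ as $K$ grows, for any $z>-1$ with $z\ne0$.

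(b) Put $\kappa=1/K$ and $\kappa'=1/K'$, so that $0\le\kappa'<\kappa<1$. We have
$$t\,g_{\beta,K}'(t)=\frac1{\kappa+(1-\kappa)t^{-\beta}}.$$
Hence $f'(t)$ has the sign of
$$\eta(t)=\kappa-\kappa'+(1-\kappa)t^{-\beta}-(1-\kappa')t^{-\beta'}.$$
Here $\eta(0+)=\infty$, $\eta(1)=0$ and $\eta(\infty)>0$. Moreover,
$$t^{\beta+1}\eta'(t)=(1-\kappa')\beta't^{\beta-\beta'}-(1-\kappa)\beta$$
changes sign exactly once, from negative to positive. So there are $0<t_1\le t_2<\infty$, at least one of them equal to $1$, such that $\eta<0$ on $(t_1,t_2)$ and $\eta>0$ outside $[t_1,t_2]$.

Since $f(1)=0$, there are two cases.

- If $t_2=1$, then $f$ is strictly increasing on $[0,t_1]$ and positive on $[t_1,\infty)\setminus\{1\}$.
- If $t_1=1$, then $f$ is negative on $[0,t_2]\setminus\{1\}$ and strictly increasing on $[t_2,\infty)$.

The claim follows in either case. ∎

### A.2 Reduction to a single outlier

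Fix $n\ge3$ and $0<r<1$. For $v\in(0,\infty)^n$ define
$$D(v)=\frac1r\log\frac1n\sum_iv_i^r-\frac1n\sum_i\log\frac{\sum_{j\ne i}v_j}{n-1}.$$
The subtracted term is the logarithm of a mixed mean in the sense of [16].

Let $v^-$ be obtained by keeping one smallest coordinate of $v$ and replacing the others by their average. Define $v^+$ in the same way from one largest coordinate. Let $\sigma^2(v)$ be the variance of a uniformly chosen coordinate.

**Lemma 2.** *For non-constant $v$,*
$$\frac{D(v^-)}{\sigma^2(v^-)}\le\frac{D(v)}{\sigma^2(v)}\le\frac{D(v^+)}{\sigma^2(v^+)}.$$

The Jensen step in the proof is the classical two-point bound for functions with convex derivative [17]. The additional point is that the convexity or concavity survives the outer logarithm in $D$.

*Proof.* Since $D$ is scale invariant and the three variances scale alike, assume that $v$ has mean $1$. Let $V$ be a uniformly chosen coordinate, so that $0<V<n$. With $\psi(y)=-\log\frac{n-y}{n-1}$,
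$$D(v)=\frac1r\log\mathbb EV^r+\mathbb E\psi(V).$$
Let $a\ne1$ be the smallest or the largest coordinate, and let $v^\circ$ be the corresponding vector $v^-$ or $v^+$.

1) *A representation of $D$.* For smooth $\phi$ on $(0,n)$, define
$$(T\phi)(y)=\phi(a)+(1-a)\int_0^1\phi'\big(a+\theta(y-a)\big)\,d\theta.\tag{4}$$
For $y\neq a$ this equals
$$\frac{(y-1)\phi(a)+(1-a)\phi(y)}{y-a}.\tag{5}$$
The variable $Z=(V-a)/(1-a)$ is non-negative with mean $1$, and
$$\mathbb E\phi(V)=\mathbb E\big[Z\,(T\phi)(V)\big],\qquad y_*:=\mathbb E[ZV]=1+\frac{\sigma^2(v)}{1-a}\in(0,n).\tag{6}$$
Put $A=T(y\mapsto y^r)$ and $B=T\psi$. Wherever $A>0$, let $\Psi=\frac1r\log A+B$. By (5), $A(1)=1$ and $\Psi(1)=0$.

The vector $v^\circ$ has one coordinate equal to $a$ and $n-1$ coordinates equal to $y_0=(n-a)/(n-1)$. At $y=y_0$, formula (5) gives weight $1/n$ to $\phi(a)$. Hence $D(v^\circ)=\Psi(y_0)$.

Also $\sigma^2(v^\circ)=(1-a)^2/(n-1)$, so $y_0=1+\sigma^2(v^\circ)/(1-a)$. Averaging coordinates does not increase the variance, and therefore
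$$y_0=(1-\lambda)\cdot1+\lambda y_*,\qquad\lambda=\frac{\sigma^2(v^\circ)}{\sigma^2(v)}\in(0,1].\tag{7}$$

2) *The smallest coordinate.* Here $1-a>0$. The function $\psi'(y)=1/(n-y)$ is convex, and $ry^{r-1}$ is log-convex. Sums and integrals of log-convex functions are log-convex, by Hölder's inequality. So (4) shows that $B$ is convex and $A$ is log-convex on $(0,n)$. In particular, $A$ and $\Psi$ are convex.

Jensen's inequality in (6) gives $\mathbb EV^r\ge A(y_*)$ and $\mathbb E\psi(V)\ge B(y_*)$. Thus $D(v)\ge\Psi(y_*)$, and (7) yields
$$D(v^-)=\Psi(y_0)\le\lambda\Psi(y_*)\le\lambda D(v).$$

3) *The largest coordinate.* Now $1-a<0$, so (4) makes $A$ and $B$ concave. Jensen's inequality gives $0<\mathbb EV^r\le A(y_*)$ and $\mathbb E\psi(V)\le B(y_*)$.

The concave function $A$ is positive at $y_*$ and at $1$, hence on $[y_*,1]$. So $\Psi$ is concave on this interval, and (7) yields
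$$D(v^+)=\Psi(y_0)\ge\lambda\Psi(y_*)\ge\lambda D(v).\qquad∎$$

### A.3 Adding one sample while changing the order

**Proposition 2.** *Let $2\le K<\infty$, $\beta>\beta'>0$, $1<R\le\infty$ and $f=g_{\beta',K+1}-g_{\beta,K}$. Let $\boldsymbol w\in(0,\infty)^{K+1}$ satisfy $\max_iw_i/\min_iw_i\le R$. Writing $\boldsymbol w_{-i}$ for $\boldsymbol w$ without its $i$-th coordinate, put*
$$\Delta(\boldsymbol w)=m_{\beta'}(\boldsymbol w)-\frac1{K+1}\sum_im_\beta(\boldsymbol w_{-i}).$$

1. *If $f(1/R)\ge0$, then $\Delta(\boldsymbol w)\ge0$. The inequality is strict if $R=\infty$ and $\boldsymbol w$ is non-constant.*
2. *If $R<\infty$ and $f(R)\le0$, then $\Delta(\boldsymbol w)\le0$.*

*Proof.* Constant vectors give $\Delta=0$, so assume that $\boldsymbol w$ is non-constant. Take $n=K+1$, $r=\beta'/\beta$ and $v_i=w_i^\beta$. Direct substitution gives
$$D(v)=\beta\Delta(\boldsymbol w),\qquad D(t^\beta,1,\dots,1)=\frac{\beta f(t)}{K+1}.$$
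Up to scaling and permutation, $v^\pm=(t_\pm^\beta,1,\dots,1)$, where $t_->0$ and $1/R\le t_-<1<t_+\le R$.

If $f(1/R)\ge0$, then Lemma 1(b) gives $f(t_-)\ge0$, strictly when $R=\infty$. The left inequality of Lemma 2 proves part 1.

If $f(R)\le0$, then the contrapositive of Lemma 1(b) gives $f(t_+)\le0$. The right inequality of Lemma 2 proves part 2. ∎

For exchangeable weights with integrable logarithms, and in particular for independent ones,
$$\mathbb E\Delta(\boldsymbol w)=\ell(\beta',K+1)-\ell(\beta,K).\tag{8}$$

## B Proofs of the main results

### B.1 Proof of Theorem 1

*Proof.* Necessity follows from (1) with $t=R$ and $t=1/R$, on letting $\delta\to0$. For sufficiency, fix a model of spread at most $R$.

1) *A monotone chain.* Let $\beta>0$, $2\le K<\infty$ and $\tau\in\{1/R,R\}$. By Lemma 1(a), for each $j\in\{K,K+1,\dots,\infty\}$ there is a unique $b_j>0$ with
$$g_{b_j,j}(\tau)=g_{\beta,K}(\tau).$$
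We have $b_K=\beta$, and $b_j$ is strictly decreasing in $j$. Apply Proposition 2 and (8) to consecutive terms. Over finite $j$, the sequence $\ell(b_j,j)$ is then non-decreasing if $\tau=1/R$ and non-increasing if $\tau=R$.

This monotonicity extends to $j=\infty$. Indeed, $g_{b,j}(\tau)\to g_{b,\infty}(\tau)$ for each $b$, and strict monotonicity in $b$ gives $b_j\to b_\infty$. The weights are bounded away from $0$ and $\infty$, so $\ell(\cdot,\infty)$ is finite and continuous. By Proposition 1, $\ell(b,j)\to\ell(b,\infty)$ for each $b$. For any $\epsilon>0$ and all large $j$,
$$\ell(b_\infty,j)\le\ell(b_j,j)\le\ell(b_\infty+\epsilon,j).$$
Hence $\ell(b_j,j)\to\ell(b_\infty,\infty)$.

2) *The case $\beta,\beta'>0$ and $K,K'\ge2$.* If $K=K'$, either inequality in (2) gives $\beta\le\beta'$, and the result follows.

If $K<K'$, start the chain at $(\beta,K)$ with $\tau=1/R$. Condition (2) at $1/R$ gives $b_{K'}\le\beta'$, so
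$$\ell(\beta,K)\le\ell(b_{K'},K')\le\ell(\beta',K').$$

If $K>K'$, start the chain at $(\beta',K')$ with $\tau=R$. Condition (2) at $R$ gives $\beta\le b_K$, so
$$\ell(\beta,K)\le\ell(b_K,K)\le\ell(\beta',K').$$
This also proves the last sentence of the theorem.

3) *The case $\beta,\beta'<0$ and $K,K'\ge2$.* The map $w\mapsto1/w$ preserves the spread. Showing the weight as a subscript, we have
$$\ell_w(\beta,K)=-\ell_{1/w}(-\beta,K),\qquad g_{\beta,K}(t)=-g_{-\beta,K}(1/t).\tag{9}$$
So this case reduces to the previous one.

4) *The remaining cases.* Call a pair $(\beta,K)$ neutral if $\beta=0$ or $K=1$. Otherwise call it positive or negative according to the sign of $\beta$.

Neutral pairs have $\ell=\mathcal L_{\rm VI}$ and $g(t)=\log t$. Positive pairs have $\ell\ge\mathcal L_{\rm VI}$ and $g(t)>\log t$ for $t\ne1$. Negative pairs satisfy the reverse inequalities.

Outside cases 2) and 3), condition (2) therefore forces the first pair to be negative or neutral, and the second to be neutral or positive. Then $\ell(\beta,K)\le\mathcal L_{\rm VI}\le\ell(\beta',K')$. ∎

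### B.2 Proof of Theorem 2

*Proof.* First let $\beta,\beta'>0$.

1) *Necessity.* By (1), $g_{\beta,K}(t)\le g_{\beta',K'}(t)$ for all $t>0$. As $t\to\infty$ we have $g_{\beta,K}(t)/\log t\to K$, including when $K=\infty$. So $K\le K'$. Letting $t\to0$ gives $-c_K/\beta\le-c_{K'}/\beta'$, which is the second condition in (3).

2) *Sufficiency.* If $K=K'$, use monotonicity in $\beta$. Otherwise put $\gamma=\beta/c_K$. Then $g_{\gamma c_j,j}(0)=-1/\gamma$ for every $j\ge2$. Proposition 2 with $R=\infty$, together with (8), gives
$$\ell(\gamma c_j,j)\le\ell(\gamma c_{j+1},j+1),\qquad2\le j<\infty.\tag{10}$$
If $w$ is non-constant, then the sample is non-constant with positive probability, so (10) is strict.

We claim that also
$$\ell(\gamma c_j,j)\le\ell(\gamma,\infty).\tag{11}$$
Suppose first that $w$ is bounded above. For finite $i\ge j$, (10) and Jensen's inequality give
$$\ell(\gamma c_j,j)\le\ell(\gamma c_i,i)\le\ell(\gamma c_i,\infty).$$
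The right side tends to $\ell(\gamma,\infty)$ by bounded convergence. For general $w$, apply this to $\min(w,M)$ and let $M\to\infty$. Both sides of (11) converge by monotone convergence, since $\mathbb E|\log w|<\infty$.

Combining (10), (11) and (3),
$$\ell(\beta,K)\le\ell(\gamma c_{K+1},K+1)\le\ell(\gamma c_{K'},K')\le\ell(\beta',K').$$
The first inequality is strict for non-constant $w$.

3) *Orders above $1$.* Step 2 used only $\mathbb E|\log w|<\infty$, so it applies to $1/w$. The two-point weights of step 1 are closed under inversion. The statement for $\alpha,\alpha'>1$ now follows from (9). ∎

### B.3 Proofs of the corollaries

*Proof of Corollary 1.* For $\alpha<1$, the equivalence is Theorem 2 with $(\alpha',K')=(0,\infty)$. For $\alpha\ge1$, we have $\mathcal L_{\alpha,K}\le\mathcal L_{\rm VI}\le\log p(\boldsymbol x)$.

The first strict inequality holds because $\alpha_K^\star<0$. The other two follow from Theorem 2, since $(1-\alpha_K^\star)/c_K=1$ for all $K$. Convergence follows from $\mathcal L_{0,K}\to\log p(\boldsymbol x)$.

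Suppose that $\alpha_K$ exists, and put $\gamma=(1-\alpha_K)/c_K$. Since $\mathcal L^\star_K<\log p(\boldsymbol x)$, we have $\gamma>1$. By the strict form of (10),
$$\ell(c_{K+1},K+1)<\log p(\boldsymbol x)<\ell(\gamma c_{K+1},K+1).$$
By continuity, $\alpha_{K+1}$ exists and $1-\alpha_{K+1}\in(c_{K+1},\gamma c_{K+1})$. Finally, $\alpha_K<1-c_K<-1/(2K)$. ∎

*Proof of Corollary 2.* For $\alpha<1$, parts 1 and 2 follow from Theorem 1 and Lemma 1(a), since $G_{0,\infty}(t)=t-1$. For $\alpha\ge1$, the objective is always a lower bound, strictly so for non-constant $w$, which agrees with both statements.

For part 3, take the weight in (1) with $t=R$. Then
$$\mathbb E\log\max_kw_k-\log\mathbb Ew=\delta\,(K\log R-R+1)+O(\delta^2),$$
which proves necessity. If $K\log R>R-1$, sufficiency follows from part 2, because VR-max dominates every $\mathcal L_{\alpha,K}$.

If $K\log R=R-1$, strict concavity gives $K\log R^\theta>R^\theta-1$ for $0<\theta<1$. Apply the previous case to $w^\theta$ and let $\theta\to1$. ∎

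*Proof of Corollary 3.* By Lemma 1(a), $\tilde\alpha(t)$ is well defined and lies in $(\alpha,1)$. Apply Theorem 1 with one sample size infinite to get the two-sided bound, and Theorem 2 with $K'=\infty$ to get the last bound. Optimality follows from the necessity parts of these theorems and the strict monotonicity in Lemma 1(a). ∎

### B.4 Proof of Theorem 3

*Proof.* Let $u_k=w_k/p(\boldsymbol x)$ and $\boldsymbol u=(u_1,\dots,u_K)$.

1) *The IWAE gap.* Put $X=\frac1K\sum_ku_k$ and $\phi(X)=X-1-\log X\ge0$. Then $\log p(\boldsymbol x)-\mathcal L_{0,K}=\mathbb E\phi(X)$.

By the central limit theorem, the non-negative variables $K(X-1)^2$ converge in distribution. They and their limit all have mean $\chi^2$, so they are uniformly integrable.

On $\{X\ge1/2\}$ we have $\phi(X)\le2(X-1)^2$. Also $X\to1$ almost surely, and $\phi(y)\sim(y-1)^2/2$ as $y\to1$. Hence
$$K\,\mathbb E[\phi(X);X\ge1/2]\to\chi^2/2.$$

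On $\{X<1/2\}$ we have $\phi(X)\le-\log X\le\frac1K\sum_k|\log u_k|$. By symmetry and independence,
$$\mathbb E[\phi(X);X<1/2]\le\mathbb E|\log u|\cdot\mathbb P(u_2+\dots+u_K<K/2).$$
The $u_k$ are non-negative with mean $1$, so this probability is exponentially small in $K$ by Chernoff's bound. Thus $K(\log p(\boldsymbol x)-\mathcal L_{0,K})\to\chi^2/2$.

2) *The effect of changing the order.* Let $\Lambda(b)=\log\frac1K\sum_ku_k^b$ and $H_K(b)=b\Lambda'(b)-\Lambda(b)$. Then $\partial_bm_b(\boldsymbol u)=H_K(b)/b^2$. Since $H_K(0)=0$ and $H_K'(b)=b\Lambda''(b)$, the function $H_K$ is non-negative and non-decreasing for $b\ge0$. We have
$$K\big(m_{1+s_K/K}(\boldsymbol u)-m_1(\boldsymbol u)\big)=s_KY_K,\qquad Y_K=\int_0^1\frac{H_K(1+\theta s_K/K)}{(1+\theta s_K/K)^2}\,d\theta.$$
For each fixed $b\in(0,2)$, the strong law of large numbers gives
$$H_K(b)\to b\,\frac{\mathbb E[u^b\log u]}{\mathbb Eu^b}-\log\mathbb Eu^b\quad\text{almost surely}.$$
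The limit is continuous in $b$ and equals $\mathrm{KL}$ at $b=1$. Bounding $H_K$ by its values at rational $b$ on either side of $1$, we obtain $Y_K\to\mathrm{KL}$ almost surely.

For large $K$ we have $|s_K/K|\le1/2$, and so $0\le Y_K\le4H_K(3/2)$. Convexity gives $\Lambda'(3/2)\le2(\Lambda(2)-\Lambda(3/2))$. Using $\log y\le y$ and Jensen's inequality,
$$H_K(3/2)\le3\Lambda(2)-4\Lambda(3/2)\le\frac1K\sum_k\big(3u_k^2+6|\log u_k|\big).$$
Sample means of an integrable variable are uniformly integrable. Hence $\mathbb EY_K\to\mathrm{KL}$, which together with step 1 proves the first limit.

3) *Consequences.* Since $-K\alpha_K^\star\to1/2$, the limit for $\mathcal L_K^\star$ follows.

As $u$ is non-constant, $\mathrm{KL}>0$. Take any $s<\chi^2/(2\,\mathrm{KL})<s'$. For all large $K$,
$$\mathcal L_{-s/K,K}<\log p(\boldsymbol x)<\mathcal L_{-s'/K,K}.$$
So $\alpha_K$ exists and $-s'<K\alpha_K<-s$. Letting $s$ and $s'$ approach $\chi^2/(2\,\mathrm{KL})$ completes the proof. ∎
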